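\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Fr}{\operatorname{Fr}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\hat}{\widehat}

\title{Tight Second-Order Guarantees for\\ Computationally Tractable Selection of Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of $k$ experiments from a finite pool for estimating a $p$-dimensional linear model. The best published approximation ratios for the mean square error are $1+O(p/k)$. We give a deterministic rounding algorithm with ratio $1+O(d_*/(k-p+1))$ for every pool and every $k\ge p$, with or without replacement. Here $d_*\le p$ is an explicit function of the spectrum of the optimal information matrix of the convex relaxation. When this matrix is well conditioned and $k\ge 2p$, the ratio is $1+O(p^3/k^2)$, so a budget of order $p^{3/2}/\sqrt\epsilon$ gives accuracy $\epsilon$. We also prove two matching lower bounds. For every spectrum, some pool has integrality gap $1+\Omega(d_*/k)$. On well-conditioned pools, ratio $1+cp^3/k^2$ is NP-hard for an absolute constant $c>0$.
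\end{abstract}

\section{Introduction}

In many regression studies the covariates are cheap and the responses are expensive. An experimenter can list a large number $n$ of candidate settings but can afford to run only $k$ of them. Wang, Yu and Singh \cite{wys} describe such problems in materials synthesis, processor benchmarking and wind measurement, and ask how well the $k$ settings can be chosen in polynomial time.

The underlying model is
\[
y=X\beta_0+\varepsilon,
\]
where $X\in\mathbb R^{n\times p}$ has full column rank and rows $x_1,\dots,x_n$, and the noise variables are independent $\mathcal N(0,\sigma^2)$. Least squares on the rows in a set $S$ has mean square error $\sigma^2F(S)$, where
\[
F(S)=\tr\big[(X_S^\top X_S)^{-1}\big]
\]
is the \emph{A-optimality} criterion. The main theorem of \cite{wys} rounds a convex relaxation, of value $f^*$, to a set $\hat S$ of $k$ distinct rows. Under a general-position assumption it gives
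\begin{equation}\label{eq:wys}
F(\hat S)\le\Big(1+\frac{p(p+1)}{2(k-p+1)}\Big)f^*,
\end{equation}
which is near-optimal once $k\gg p^2$. Later work lowered the ratio to $1+O(p/k)$ for $k=\Omega(p)$ \cite{nst,lz}. No rounding can improve this order on all pools at once \cite{nst}.

We show that in the regime $k\gg p^2$ a loss of order $p/k$ occurs only for very ill-conditioned problems, and we determine the correct order for every spectrum. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of the optimal information matrix of the relaxation. With no assumption on the pool, our algorithm achieves
\begin{equation}\label{eq:intro}
F(\hat S)\le\Big(1+\frac{C\,d_*}{k-p+1}\Big)f^*,
\qquad d_*=\sum_{j=1}^p\min\Big\{1,\frac{p\lambda_jf^*}{k}\Big\},
\end{equation}
for an absolute constant $C$. Always $d_*\le p$. If $\lambda_1/\lambda_p$ is bounded, then $d_*=O(p^3/k)$ and the loss decays as $1/k^2$. At $k=p^3$, for example, the relative loss is $O(p^{-1})$ by \eqref{eq:wys}, $O(p^{-2})$ by the later results, and $O(p^{-3})$ by \eqref{eq:intro}.

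For $k\ge2p$, the bound \eqref{eq:intro} is tight up to the constant for each spectrum separately. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method improves the order $p^3/k^2$ on well-conditioned pools, even when it is compared with the best subset rather than with $f^*$.

\section{Problem formulation and backgrounds}

\begin{definition}[experiment selection]
Given $X$ and a budget $p\le k\le n$, choose $k$ rows $S$ so as to minimize $F(S)$, where $F(S)=\infty$ if $X_S^\top X_S$ is singular. \emph{Without replacement}, $S$ is a set. \emph{With replacement}, it is a multiset.
\end{definition}

Listing each row $k$ times reduces the second model to the first. We therefore present the algorithm without replacement, and all guarantees apply to both models. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Approximation results. The quantities $d_*$, $\tau_*$ and $\chi$ are defined in Sec.~\ref{sec:relax}.}\label{tab}
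\smallskip
\begin{tabular}{l|lll}
\hline
Source&Model&Ratio&Conditions\\\hline
Wang, Yu and Singh \cite{wys}&without rep.&$1+\frac{p(p+1)}{2(k-p+1)}$&general position\\
Allen-Zhu et al.\ \cite{alsw}&both&$1+O(\sqrt{p/k})$&$k=\Omega(p)$\\
Nikolov et al.\ \cite{nst}; Lau et al.\ \cite{lwz}&with rep.&$1+\frac{p-1}{k-p+1}$&none\\
Lau and Zhou \cite{lz}&both&$1+O(p/k)$&$k=\Omega(p)$\\\hline
Theorem~\ref{thm:main}&both&$1+O\big(\frac{\min\{d_*,\tau_*\}}{k-p+1}\big)$&none\\
Corollary~\ref{cor}&both&$1+O(\chi p^3/k^2)$&$k\ge2p$\\
Theorem~\ref{thm:gap} (integrality gap)&both&$1+\Omega(d_*/k)$&any given spectrum\\
Theorem~\ref{thm:hard} (NP-hardness)&both&$1+\Omega(p^3/k^2)$&$\chi\le9$\\\hline
\end{tabular}
\end{table}

\subsection{Related work}

Avron and Boutsidis \cite{ab} obtained the ratio $(n-p+1)/(k-p+1)$ by greedy removal. Wang, Yu and Singh \cite{wys} removed the dependence on $n$ by starting the removal from the support of the relaxed solution. Allen-Zhu, Li, Singh and Wang \cite{alsw} reached ratio $1+\epsilon$ with $k=\Omega(p/\epsilon^2)$. Nikolov, Singh and Tantipongpipat \cite{nst} showed that the worst-case integrality gap with replacement is exactly $k/(k-p+1)$, and Lau, Wang and Zhou \cite{lwz} recovered this ratio by interlacing polynomials. Without replacement, \cite{nst} gives ratio $p$ at $k=p$, and Lau and Zhou \cite{lz} give $1+\epsilon$ for $k=\Omega(p/\epsilon)$. The latter paper also analyzes Fedorov's exchange method in terms of our conditioning parameter $\chi$, and requires $k=\Omega(\sqrt\chi\,p/\epsilon)$. None of these bounds decays faster than $p/k$ on large pools, however well conditioned.

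The closest precedent for a $1/k^2$ rate is due to Pukelsheim and Rieder \cite{pr}. For a fixed optimal approximate design whose points may be replicated, and a differentiable criterion, their rounding loses $O(1/k^2)$ as $k\to\infty$, with a constant that depends on the design. Our bound holds at every budget and without replacement, and its dependence on the dimension and the spectrum is optimal. Quadratic expansions around the relaxed optimum also underlie the integer programming method of Filov\'a and Harman \cite{fh}. Yang et al.\ \cite{yang} report very small rounding losses without replacement in numerical work.

Our first rounding stage uses the linear-algebraic method of discrepancy theory \cite{bf}. It is modelled on Banaszczyk's theorem on balancing vectors in Euclidean norms \cite{ban}, and it avoids leading eigenvectors as in \cite{lrr}. The second stage uses pipage moves \cite{as} with a pessimistic estimator, in the spirit of \cite{ho}. The biased coin in its analysis comes from determinant-weighted sampling \cite{nst,dlm}. Optimality conditions were used to control the fractionally weighted rows in \cite{wys,lz}.

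\subsection{Notations}

Write $A_i=x_ix_i^\top$. For $z\in[0,1]^n$ put
\[
|z|=\sum_iz_i,\qquad \Sigma(z)=\sum_iz_iA_i,\qquad f(z)=\tr[\Sigma(z)^{-1}],
\]
with $f(z)=\infty$ if $\Sigma(z)$ is singular. The set of fractional coordinates is $\Fr(z)=\{i:0<z_i<1\}$. When $f(z)<\infty$, define
\[
\ell_i(z)=\tr[\Sigma(z)^{-1}A_i],\qquad g_i(z)=\tr[\Sigma(z)^{-2}A_i],\qquad
\tau(z)=\sum_iz_i(1-z_i)\ell_i(z).
\]
Then $\partial f/\partial z_i=-g_i$, $\sum_iz_i\ell_i=p$ and $\sum_iz_ig_i=f(z)$. In particular $\tau(z)\le p$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, $e_j$ for a coordinate vector, and $\one_K$ for the indicator vector of a set $K$.

\section{Methods and main results}

The algorithm has three stages. \emph{Thinning} reduces the number of fractional weights while making the rounding errors cancel. \emph{Exchange} turns the remaining weights into a set of size close to $k$. \emph{Greedy removal} enforces the budget. Proofs are collected in Sec.~\ref{sec:proofs}.

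\subsection{Continuous optimization and the rounding dimension}\label{sec:relax}

The convex relaxation is
\begin{equation}\label{eq:relax}
f^*=\min\{f(\pi):\pi\in[0,1]^n,\ |\pi|=k\}.
\end{equation}
Clearly $f^*\le F(S)$ whenever $|S|=k$. By \cite{wys}, $\sigma^2f^*$ is also a lower bound on the minimax mean square error over all selection rules and estimators. Ratios relative to $f^*$ therefore hold relative to the minimax risk.

Let $\pi^*$ be a minimizer, and put $\Sigma_*=\Sigma(\pi^*)$ and $\gamma=f^*/k$. As in \cite{wys}, the rounding algorithm takes $\pi^*$ as input. It uses polynomially many arithmetic operations and symmetric eigendecompositions, which we treat as exact. We need two standard facts.

\begin{fact}\label{fact:kkt}
There is $\mu\le\gamma$ such that $g_i(\pi^*)=\mu$ for all $i\in\Fr(\pi^*)$.
\end{fact}

\begin{fact}\label{fact:vertex}
Given $z\in[0,1]^n$ and $q$ homogeneous linear equations, one can compute a solution $w$, supported on $\Fr(z)$, such that $z+w\in[0,1]^n$ and $|\Fr(z+w)|\le q$.
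\end{fact}

Applying Fact~\ref{fact:vertex} to the equations $\sum_iw_iA_i=0$ and $\sum_iw_i=0$, we may assume that
\begin{equation}\label{eq:sparse}
|\Fr(\pi^*)|\le p(p+1)/2+1.
\end{equation}

\begin{definition}[shares and rounding dimension]
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma_*$. The \emph{shares} of the budget are $k_j=1/(\gamma\lambda_j)$, so that $k_1\le\dots\le k_p$ and $\sum_jk_j=k$. The \emph{rounding dimension} is
\[
d_*=\sum_{j=1}^p\min\{1,\,p/k_j\}.
\]
We also set $\tau_*=\tau(\pi^*)$ and $\chi=\tr(\Sigma_*)\tr(\Sigma_*^{-1})/p^2$, so that $1\le\chi\le\lambda_1/\lambda_p$.
\end{definition}

If the pool consists of $k$ copies of each of $p$ orthogonal vectors, then $k_j$ is the weight that the relaxation gives to direction $j$. In general, a direction with share below $p$ contributes one unit to $d_*$, and a direction with a larger share contributes proportionally less.

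\subsection{Thinning the fractional weights}

Rotate coordinates so that $\Sigma_*=\diag(\lambda_1,\dots,\lambda_p)$; this does not change $f$. Put
\[
N=\diag(k_1,\dots,k_p)=\Sigma_*^{-1}/\gamma,\qquad
B_i=\Sigma_*^{-1/2}A_i\Sigma_*^{-1/2},\qquad B(w)=\sum_iw_iB_i,
\]
and let $P_b$ be the projection onto coordinates $b+1,\dots,p$. Each round of Figure~\ref{alg:thin} halves the permitted number of fractional weights. The directions with the smallest shares are kept exact for as long as enough free weights remain.

\begin{figure}[ht]
\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Input:} $X$, $k$, and a minimizer $\pi^*$ satisfying \eqref{eq:sparse}.\quad
\textbf{Output:} $z\in[0,1]^n$ with $|z|=k$.

\smallskip
Set $z=\pi^*$, $r=|\{j:k_j<16p\}|$ and $b_t=2^t\max\{r,1\}$. Let $T\ge0$ be least with $b_T\ge p$.

For $b=b_{T-1},\dots,b_0$ in turn, if $|\Fr(z)|>4pb$:
\begin{enumerate}
\item Put $\Delta=B(z-\pi^*)$, and consider the quadratic form $Q(w)=\|N^{1/2}B(w)P_b\|_F^2$ on $\mathbb R^{\Fr(z)}$.
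\item Impose these equations on $w$: (i) $\sum_iw_i=0$; (ii) the first $b$ columns of $B(w)$ vanish; (iii) $\tr[N\Delta B(w)]=0$; (iv) $w$ is orthogonal to the top $2pb$ eigenvectors of $Q$.
\item Compute $w$ by Fact~\ref{fact:vertex} and replace $z$ by $z+w$.
\end{enumerate}
\end{minipage}}
\caption{Thinning.}\label{alg:thin}
\end{figure}

\begin{lemma}\label{lem:thin}
The output of Figure~\ref{alg:thin} satisfies $|z|=k$, $f(z)\le f^*+128\gamma d_*$ and $\tau(z)\le18d_*$.
\end{lemma}

\subsection{Exchange based rounding}

The quantity $\tau(z)$ controls the cost of rounding the remaining weights. For $\nu>0$ define the potential
\[
\Psi(z)=f(z)+\nu\,\big||z|-k\big|+13\nu\,\tau(z),
\]
with $\Psi(z)=\infty$ if $\Sigma(z)$ is singular.

\begin{figure}[ht]
\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Input:} $X$, $k$, $\nu>0$, and $z\in[0,1]^n$ with $f(z)<\infty$.\quad
\textbf{Output:} a set $S\subseteq[n]$.

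\smallskip
While $\Fr(z)\ne\emptyset$, make whichever of the following moves gives the smallest value of $\Psi$:
\begin{enumerate}
\item Set one fractional coordinate to $0$ or to $1$.
\item Shift weight from one fractional coordinate to another until one of them is integral.
\end{enumerate}
Return the support of $z$.
\end{minipage}}
\caption{Exchange based rounding.}\label{alg:exchange}
\end{figure}

\begin{lemma}\label{lem:exchange}
The potential never increases in Figure~\ref{alg:exchange}. Hence, on input $z$, the procedure stops after at most $|\Fr(z)|$ moves and its output satisfies
\[
F(S)+\nu\,\big||S|-k\big|\le\Psi(z).
\]
\end{lemma}

Moves of the second kind keep the total weight fixed. This is essential for a second-order bound, because losing even one measurement can cost a factor $1+\Omega(1/k)$.

\subsection{Greedy removal and the main theorem}

The last stage is the removal procedure of Avron and Boutsidis \cite{ab}.

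\begin{lemma}[\cite{ab}]\label{lem:remove}
Let $|S|=k+j$ with $j\ge0$ and $F(S)<\infty$. Repeatedly deleting the row whose removal increases $F$ least gives a set $\hat S$ of size $k$ with $F(\hat S)\le\big(1+\frac{j}{k-p+1}\big)F(S)$.
\end{lemma}

The full algorithm sets $\nu=2\gamma$ and runs Figure~\ref{alg:thin}. It then runs Figure~\ref{alg:exchange} from the thinned vector or from $\pi^*$, whichever has the smaller potential. If the resulting set has more than $k$ rows, it applies Lemma~\ref{lem:remove}. If it has fewer, it adds arbitrary rows.

\begin{theorem}\label{thm:main}
For every $X$ of full column rank and every $p\le k\le n$, this deterministic algorithm returns a set $\hat S$ of $k$ distinct rows whose least squares estimator satisfies
\[
\mathbb E\|\hat\beta-\beta_0\|_2^2=\sigma^2F(\hat S)\le
\Big(1+C\,\frac{\min\{d_*,\tau_*\}}{k-p+1}\Big)\sigma^2f^*.
\]
Here $C$ is an absolute constant; one may take $C=2600$.
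\end{theorem}

The next corollary makes the bound explicit. Its last part uses a quantity that can be read off the pool before any optimization:
\[
\rho=\max_i\|x_i\|_2\cdot\sqrt{\tr(\hat\Sigma^{-1})},\qquad \hat\Sigma=X^\top X/n.
\]

\begin{corollary}\label{cor}
If $k\ge2p$, the relative loss $F(\hat S)/f^*-1$ is at most an absolute constant times each of the following:
\begin{enumerate}
\item[(a)] $p/k$;
\item[(b)] $\chi p^3/k^2$;
\item[(c)] $s/k+(\lambda_{s+1}/\lambda_p)\,p^3/k^2$, for any integer $0\le s<p$;
\item[(d)] $(\|\pi^*\|_0-k)\,\rho/k^2$, which is at most $p^2\rho/k^2$.
\end{enumerate}
\end{corollary}

Thus ratio $1+\epsilon$ is attained once $k\ge2p$ and $k=\Omega(\min\{p/\epsilon,\ \sqrt{\chi p^3/\epsilon}\})$. Part (c) shows that a few arbitrarily large eigenvalues cost only $O(1/k)$ each.

\subsection{Lower bounds}

No function of the spectrum of $\Sigma_*$ can improve on $d_*$ by more than a constant factor when $k\ge 2p$.

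\begin{theorem}\label{thm:gap}
Let $k\ge p\ge2$ be integers, and let $0<k_1\le\dots\le k_p$ be real numbers with sum $k$. There is a pool with exactly these shares on which, with or without replacement, every selection $S$ of $k$ rows satisfies
\[
F(S)\ge\big(1+2^{-16}d_*/k\big)f^*.
\]
\end{theorem}

An integrality gap does not rule out better algorithms based on other ideas. The next theorem does so in the well-conditioned case.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following holds for every fixed integer $\alpha\ge2$. With or without replacement, it is NP-hard to approximate $\min_{|S|=k}F(S)$ within a factor $1+cp^3/k^2$, even on rational pools with $k=3p^\alpha$ and $\chi\le9$.
\end{theorem}

\subsection{Interpretable example: anisotropic Gaussian design}

Let the rows be independent $\mathcal N_p(0,\Sigma_0)$ vectors, as in the example of \cite{wys}, and let $\kappa$ be the condition number of $\Sigma_0$. Suppose that $n$ exceeds a large constant multiple of $p$ and that $\log n=O(p)$. By standard Gaussian concentration \cite{ver}, with probability at least $0.9$ we have $\hat\Sigma\succeq\Sigma_0/2$ and $\max_i\|x_i\|_2^2=O(p\|\Sigma_0\|_2)$. On this event $\rho=O(\sqrt\kappa\,p)$, and Corollary~\ref{cor}(d) gives
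\[
F(\hat S)\le\big(1+O(\sqrt\kappa\,p^3/k^2)\big)f^*\qquad\text{for all }2p\le k\le n.
\]

\subsection{Extensions}

\paragraph{Prediction error.}
The mean prediction error over the pool is $\sigma^2\tr[\hat\Sigma(X_S^\top X_S)^{-1}]$. The substitution $x_i\mapsto\hat\Sigma^{-1/2}x_i$ turns it into $\sigma^2F(S)$. For the transformed pool $\rho=p\sqrt\omega$, where $\omega=\max_ix_i^\top\hat\Sigma^{-1}x_i/p$ is the ratio of the largest leverage score to the average one. For $k\ge2p$ the approximation ratio is therefore $1+O(\sqrt\omega\,p^3/k^2)$, whatever the conditioning of $X$.

\paragraph{Experiments with several responses.}
The proof of Theorem~\ref{thm:main} uses only that the $A_i$ are positive semidefinite with nonsingular sum. The same bound therefore holds for $F(S)=\tr[(\sum_{i\in S}A_i)^{-1}]$ with information matrices $A_i$ of any rank.

\section{Discussion}

\subsection{The support of the relaxed solution}

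On the basis of simulations, Wang, Yu and Singh conjectured that their support bound $\|\pi^*\|_0\le k+p(p+1)/2$ can be improved to $k+O(p)$ in general cases. Whenever the smaller bound holds, Corollary~\ref{cor}(d) gives a loss of only $O(p\rho/k^2)$. General position, however, does not imply it.

\begin{proposition}\label{prop:support}
For $p\ge2$ and $k=p^2$, there is a nonempty open set of pools on which every minimizer of \eqref{eq:relax} has $\|\pi^*\|_0\ge k+\Omega(p^2)$.
\end{proposition}

Almost every pool in this set satisfies the general-position assumption of \cite{wys}. The proposition does not determine the typical support size for Gaussian pools.

\subsection{Scope of the improvement}

At least half of the shares are at most $2k/p$, so $d_*$ has order $p$ when $k=O(p^2)$. In that range Theorem~\ref{thm:main} improves the order $p/k$ only through $\tau_*$, and Theorem~\ref{thm:gap} shows that spectral information alone cannot do more. We have not optimized $C$. Where an earlier algorithm has a better constant, one can run both and keep the better set. For $k-p=o(p)$, the correct dependence on the spectrum remains open.

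\section{Proofs}\label{sec:proofs}

\subsection{Proof of facts in Sec.~\ref{sec:relax}}

\begin{proof}[Proof of Fact~\ref{fact:kkt}]
Assume $\Fr(\pi^*)\ne\emptyset$. If $i\in\Fr(\pi^*)$ and $\pi_j^*>0$, then moving a little weight from $j$ to $i$ is feasible. Optimality gives $g_j(\pi^*)\ge g_i(\pi^*)$. Hence all fractional coordinates have a common value $g_i=\mu$, and $f^*=\sum_j\pi_j^*g_j(\pi^*)\ge k\mu$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:vertex}]
While more than $q$ coordinates are fractional, the equations have a nonzero solution supported on those coordinates. Move along it until another coordinate becomes integral, and repeat.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:thin}}

Put $\delta_j=\min\{p/k_j,1/16\}$ and $D=\sum_j\delta_j$. The sequence $\delta_j$ is nonincreasing, $\delta_j=p/k_j$ for $j>r$, and
\[
r/16\le D\le\min\{d_*,\,p/16\}.
\]
Only coordinates in $\Fr(\pi^*)$ ever change. For such $i$, Fact~\ref{fact:kkt} and the inequality $N\succeq k_{b+1}P_b$ give
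\begin{equation}\label{eq:short}
\tr(NB_i)=\mu/\gamma\le1,\qquad \tr(P_bB_i)\le1/k_{b+1}\quad(0\le b<p).
\end{equation}

\paragraph{One round.}
A round has $1\le b<p$, so $pb\ge2$. It imposes at most $3pb+2\le4pb$ equations and therefore ends with at most $4pb$ fractional coordinates. The same holds if the round is skipped. By \eqref{eq:sparse}, the initial number is at most $4pb_T$. Consequently round $b$ starts with $m\le8pb$ fractional coordinates, and the output has at most $4pb_0$.

By \eqref{eq:short}, the diagonal entries of $Q$ satisfy
\[
\|N^{1/2}B_iP_b\|_F^2\le\|N^{1/2}B_i^{1/2}\|_F^2\,\|B_i^{1/2}P_b\|_F^2
=\tr(NB_i)\tr(P_bB_i)\le1/k_{b+1}.
\]
Thus $\tr Q\le m/k_{b+1}$. Using (iv), $\|w\|_2^2\le m$ and $b\ge r$, we obtain
\[
Q(w)\le\frac{\tr Q}{2pb}\,\|w\|_2^2\le\frac{m^2}{2pb\,k_{b+1}}\le32\,b\,\delta_{b+1}.
\]
By (ii), $B(w)=B(w)P_b$, so $Q(w)=\tr[NB(w)^2]$. By (iii),
\[
\tr[N(\Delta+B(w))^2]=\tr(N\Delta^2)+Q(w).
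\]

\paragraph{The total error.}
From now on $z$ is the output and $\Delta=B(z-\pi^*)$. Monotonicity gives $b_0\delta_{b_0+1}\le\sum_{j\le b_0}\delta_j$ and, for $t\ge1$, $b_t\delta_{b_t+1}\le2\sum_{b_{t-1}<j\le b_t}\delta_j$. Summing over the rounds,
\begin{equation}\label{eq:energy}
\tr(N\Delta^2)\le64D.
\end{equation}
By (ii) and symmetry, the first $r$ rows and columns of $\Delta$ vanish. Since $k_j\ge16p$ for $j>r$,
\[
\|\Delta\|_2^2\le\|\Delta\|_F^2\le\frac{64D}{16p}\le\frac14 .
\]
Hence $I+\Delta$ is positive definite and
\begin{equation}\label{eq:block}
(I+\Delta)^{-1}\preceq(I-P_r)+2P_r\preceq2I.
\end{equation}

\paragraph{The objective.}
By (i), $|z|=k$, and then \eqref{eq:short} gives $\tr(N\Delta)=0$. We have $\sum_iz_iB_i=I+\Delta$ and $(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta$. By \eqref{eq:energy} and \eqref{eq:block},
\[
f(z)=\gamma\tr[N(I+\Delta)^{-1}]\le\gamma k+2\gamma\tr(N\Delta^2)\le f^*+128\gamma D.
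\]

\paragraph{The bound on $\tau$.}
If $r=p$, then $\tau(z)\le p=16D$. Otherwise use $\ell_i(z)=\tr[(I+\Delta)^{-1}B_i]$ together with \eqref{eq:short} and \eqref{eq:block}:
\[
\tau(z)\le\sum_iz_i\tr[(I-P_r)B_i]+\frac12\sum_{i\in\Fr(z)}\tr(P_rB_i)\le r+\frac{2pb_0}{k_{r+1}}.
\]
If $r\ge1$, then $pb_0/k_{r+1}\le r/16\le D$. If $r=0$, then $pb_0/k_1=\delta_1\le D$. In both cases $\tau(z)\le18D$. \qed

\subsection{Proof of Lemma~\ref{lem:exchange}}

Fix $z$ with $f(z)<\infty$ and $\Fr(z)\ne\emptyset$. We show that some move does not increase $\Psi$. In this proof we normalize by the current matrix:
\[
W=\Sigma(z)^{-1},\qquad B_i=W^{1/2}A_iW^{1/2},\qquad \ell_i=\tr B_i,\qquad g_i=\tr(WB_i).
\]
Thus $\sum_iz_iB_i=I$ and $0\preceq B_i\preceq\ell_iI$. For $z'\in[0,1]^n$ with $f(z')<\infty$, put
\[
H'=W+13\nu\sum_az'_a(1-z'_a)B_a,\qquad R=\Big(I+\sum_a(z'_a-z_a)B_a\Big)^{-1}.
\]
Then
\begin{equation}\label{eq:psi}
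\Psi(z')=\tr(H'R)+\nu\big||z'|-k\big|.
\end{equation}
Let $H$ be the value of $H'$ at $z'=z$, where $R=I$. Note that $H\preceq W+13\nu I$. We call the last term of \eqref{eq:psi} the penalty.

\paragraph{Case 1: some $i\in\Fr(z)$ has $\ell_i\ge1/6$, or $\Fr(z)=\{i\}$.}
Let $v=z_i(1-z_i)$ and $q=\min\{1,z_i+v\ell_i\}$. Set $z_i'=1$ with probability $q$ and $z_i'=0$ otherwise, leaving the other coordinates unchanged.

We claim that $\mathbb ER\preceq I$. This is clear if $q=1$. If $q<1$, then $z_i\ell_i<1$, so both outcomes are nonsingular, and
\[
1-q=(1-z_i)(1-z_i\ell_i),\qquad q=z_i\big(1+(1-z_i)\ell_i\big).
\]
The function
\[
a\mapsto\frac{1-q}{1-z_ia}+\frac{q}{1+(1-z_i)a}
\]
is convex on $[0,\ell_i]$ and equals $1$ at both endpoints. It is therefore at most $1$ at every eigenvalue of $B_i$, which proves the claim.

In both outcomes $H'=H-13\nu vB_i\succeq0$. Hence
\[
\mathbb E\tr(H'R)\le\tr H-13\nu v\ell_i.
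\]
If $\ell_i\ge1/6$, the expected increase of the penalty is at most
\[
\nu\,\mathbb E|z_i'-z_i|=\nu\big(2v+(q-z_i)(1-2z_i)\big)\le\nu v(2+\ell_i)\le13\nu v\ell_i.
\]
If $\Fr(z)=\{i\}$, then $|z'|-k$ is an integer plus $z_i'$, so the penalty is affine in $z_i'\in[0,1]$ with slope $\pm\nu$. Its expected increase is then at most $\nu(q-z_i)\le\nu v\ell_i$. Either way $\mathbb E\Psi(z')\le\Psi(z)$, and one of the outcomes is the required move.

\paragraph{Case 2: some $i\in\Fr(z)$ has $\ell_i\le1/6$ and $g_i\ge7\nu/6$.}
Set $z_i'=1$ and write $t=1-z_i$. Then $R=(I+tB_i)^{-1}\preceq I-\frac67tB_i$ and $W\preceq H'\preceq H$. Therefore
\[
\tr(H'R)\le\tr H-\tfrac67tg_i\le\tr H-\nu t.
\]
The penalty increases by at most $\nu t$, so $\Psi(z')\le\Psi(z)$.

\paragraph{Case 3: neither case applies.}
There are distinct $i,j\in\Fr(z)$ with $\ell_i,\ell_j\le1/6$ and $g_i,g_j\le7\nu/6$. Let $z'=z+t(e_i-e_j)$, where $t$ ranges over the interval on which $z'\in[0,1]^n$. This interval lies in $[-1,1]$ and has $0$ in its interior. The penalty does not depend on $t$. Put
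\[
\ell=\ell_i+\ell_j,\qquad G=B_i-B_j,\qquad E=(1-2z_i)B_i-(1-2z_j)B_j.
\]
Then $\|G\|_2\le1/6$, so $R=(I+tG)^{-1}$ satisfies $\frac67I\preceq R\preceq\frac65I$. Also
\[
H'=H+13\nu tE-13\nu t^2(B_i+B_j).
\]
We bound the three corresponding terms of $\tr(H'R)$.

First, $G^2\preceq2B_i^2+2B_j^2\preceq2\ell_iB_i+2\ell_jB_j$. Moreover $\tr(HB_i)\le g_i+13\nu\ell_i\le10\nu/3$, and likewise for $j$. Since $R=I-tG+t^2GRG$,
\[
\tr(HR)\le\tr H-t\tr(HG)+\tfrac65t^2\tr(HG^2)\le\tr H-t\tr(HG)+8\nu\ell t^2.
\]
Second, $R=I-tGR$, $\|GR\|_2\le1/5$, and $E$ has trace norm at most $\ell$. Hence
\[
t\tr(ER)\le t\tr E+\ell t^2/5.
\]
Third, $\tr[(B_i+B_j)R]\ge6\ell/7$. Together these give
\[
\Psi(z')-\Psi(z)\le t\big(13\nu\tr E-\tr(HG)\big)+\nu\ell t^2\Big(8+\frac{13}5-\frac{78}7\Big).
\]
The last bracket is negative. The linear term is nonpositive at one of the two endpoints of the interval, and that endpoint is a move of the second kind.

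Every move makes at least one more coordinate integral. At termination $\tau=0$ and $f=F(S)$, which gives the stated inequality. \qed

\subsection{Proof of Lemma~\ref{lem:remove}}

We repeat the known argument in a form that covers matrices $A_i$ of any rank. Let $|S|=s>p$ and $M=\sum_{i\in S}A_i$. For $i\in S$ put $B_i=M^{-1/2}A_iM^{-1/2}$, $a_i=\|B_i\|_2\le1$ and $g_i=\tr(M^{-2}A_i)$. If $a_i<1$, then $(I-B_i)^{-1}\preceq I+B_i/(1-a_i)$, so
\[
F(S\setminus\{i\})\le F(S)+g_i/(1-a_i).
\]
We have $\sum_ig_i=F(S)$ and $\sum_i(1-a_i)\ge s-p$. Hence some $i$ with $a_i<1$ satisfies $g_i/(1-a_i)\le F(S)/(s-p)$. Multiplying the factors $(s-p+1)/(s-p)$ for $s=k+1,\dots,k+j$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\nu=2\gamma$ we have $\Psi(\pi^*)=f^*+26\gamma\tau_*$. By Lemma~\ref{lem:thin}, the thinned vector has potential at most $f^*+(128+26\cdot18)\gamma d_*$. Put
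\[
Y=\min\{26\tau_*,\,596d_*\}\le26k,\qquad k'=k-p+1.
\]
Let $S$ be the output of Figure~\ref{alg:exchange}, and let $j=|S|-k$. Lemma~\ref{lem:exchange} gives
\begin{equation}\label{eq:afterexchange}
F(S)\le f^*\Big(1+\frac{Y-2|j|}{k}\Big).
\end{equation}
If $j\le0$, adding rows does not increase $F$, so $F(\hat S)\le(1+Y/k')f^*$.

Suppose $j>0$. The vector $\frac{k}{k+j}\one_S$ is feasible in \eqref{eq:relax}, so $F(S)\ge\frac{k}{k+j}f^*\ge(1-j/k)f^*$. Comparing with \eqref{eq:afterexchange} gives $j\le Y$. By Lemma~\ref{lem:remove},
\[
\frac{F(\hat S)}{f^*}\le\Big(1+\frac{Y-2j}{k}\Big)\Big(1+\frac j{k'}\Big).
\]
If $j\ge Y/2$, the right side is at most $1+Y/k'$. Otherwise, since $j(Y-2j)\le Y^2/8$, it is at most
\[
1+\frac Y{k'}+\frac{Y^2}{8kk'}\le1+\frac{17}{4}\cdot\frac Y{k'}.
\]
Finally, $\frac{17}4\cdot596<2600$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $k-p+1\ge k/2$. Part (a) follows from $d_*\le p$, and part (b) from
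\[
d_*\le p\sum_j1/k_j=p\gamma\tr\Sigma_*=\chi p^3/k.
\]
For (c), use $f^*\le p/\lambda_p$ to get $p/k_j\le(\lambda_{s+1}/\lambda_p)p^2/k$ for $j>s$, and bound the first $s$ terms of $d_*$ by $1$.

For (d), the uniform weights $k/n$ show that $\gamma\le\tr(\hat\Sigma^{-1})/k^2$. For $i\in\Fr(\pi^*)$, the Cauchy--Schwarz inequality and Fact~\ref{fact:kkt} give
\[
\ell_i(\pi^*)\le\|x_i\|_2\sqrt{g_i(\pi^*)}\le\rho/k.
\]
Since $\sum_{i\in\Fr(\pi^*)}(1-\pi_i^*)=\|\pi^*\|_0-k$, we have
\begin{equation}\label{eq:tausupport}
\tau_*\le(\|\pi^*\|_0-k)\max_{i\in\Fr(\pi^*)}\ell_i(\pi^*).
\end{equation}
By \eqref{eq:sparse}, the integer $\|\pi^*\|_0-k$ is less than $p(p+1)/2+1$, hence at most $p^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Both lower bounds use the following construction.

\begin{lemma}\label{lem:pool}
Let $N\succ0$ have trace $k$, and let $\mathcal U$ be a finite spanning set of unit vectors in $\mathbb R^p$. Form the pool with $k$ copies of the row $N^{-1}u$ for each $u\in\mathcal U$, and write its rows as $N^{-1}u_i$. If $|z|=k$ and $U=\sum_iz_iu_iu_i^\top$ is nonsingular, then
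\begin{equation}\label{eq:identity}
f(z)=k+\tr[(U-N)U^{-1}(U-N)].
\end{equation}
If, in addition, every $u\in\mathcal U$ has at most one nonzero coordinate in a set $L\subseteq[p]$, then
\begin{equation}\label{eq:rows}
f(z)\ge k+\sum_{b\in L}\mathcal E_b,\qquad
\mathcal E_b=\frac1{U_{bb}}\sum_{a=1}^p(U_{ba}-N_{ba})^2.
\end{equation}
Moreover, $\mathcal E_b\ge N_{bb}/2$ whenever $U_{bb}\notin[N_{bb}/2,\,2N_{bb}]$.
\end{lemma}

\begin{proof}
We have $f(z)=\tr(NU^{-1}N)$ and $\tr U=\tr N=k$. Expanding the product gives \eqref{eq:identity}. For any vector $\xi$,
\[
\xi^\top U^{-1}\xi=\max_w\,(2w^\top\xi-w^\top Uw).
\]
The $L\times L$ block of $U$ is diagonal, so restricting $w$ to $L$ bounds this below by $\sum_{b\in L}\xi_b^2/U_{bb}$. Summing over the columns $\xi$ of $U-N$ gives \eqref{eq:rows}. The last claim follows from the term $a=b$: the function $(x-N_{bb})^2/x$ equals $N_{bb}/2$ at both ends of the interval and is larger outside it.
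\end{proof}

Since every row has $k$ copies, the two selection models coincide on these pools.

\paragraph{The pool.}
Let $N=\diag(k_1,\dots,k_p)$, $L=\{1,\dots,\lfloor p/2\rfloor\}$ and $J=[p]\setminus L$. For each $b\in L$ we define a matrix $N_b$ and put some vectors in $\mathcal U$.

If $k_b\le1/2$, let $N_b=k_be_be_b^\top$ and put $e_b$ in $\mathcal U$.

If $k_b>1/2$, let $h_b=\min\{\lceil k_b\rceil,|J|\}$, so that $h_b\le2k_b$. Let $\Gamma_b$ consist of $h_b$ cyclically consecutive elements of $J$, starting at the $b$th. Define
\[
t_b=k_b-\frac{h_b}8\in\Big[\frac{3k_b}4,k_b\Big],\qquad w_b=e_b-\frac{\one_{\Gamma_b}}{8t_b},\qquad
N_b=t_bw_bw_b^\top+\frac18\sum_{a\in\Gamma_b}(e_b+e_a)(e_b+e_a)^\top.
\]
Put $w_b/\|w_b\|_2$ and the vectors $(e_b+e_a)/\sqrt2$, $a\in\Gamma_b$, in $\mathcal U$. Row $b$ of $N_b$ equals $k_be_b^\top$. Writing $I_{\Gamma_b}$ for the coordinate projection, the $J\times J$ block of $N_b$ is
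\[
\frac18I_{\Gamma_b}+\frac{\one_{\Gamma_b}\one_{\Gamma_b}^\top}{64t_b}\preceq\frac16I_{\Gamma_b},
\]
because $h_b/t_b\le8/3$.

The sets $\Gamma_b$ have distinct starting points. Hence each $a\in J$ lies in at most $\max_bh_b\le2k_a$ of them. It follows that $N-\sum_bN_b$ is positive semidefinite and supported on $J\times J$. Put an orthonormal eigenbasis of this block in $\mathcal U$.

Now $N$ is a nonnegative combination of the matrices $uu^\top$, $u\in\mathcal U$, and the coefficients sum to $\tr N=k$. By \eqref{eq:identity}, $f^*=k$, and every minimizer has $U=N$ and $\Sigma_*=N^{-1}$. The shares are therefore $k_1,\dots,k_p$.

\paragraph{The loss of a selection.}
Fix a selection of $k$ rows with $U$ nonsingular. We claim that
\begin{equation}\label{eq:claim}
\mathcal E_b\ge2^{-14}\min\{1,p/k_b\}\qquad(b\in L).
\end{equation}
If $k_b\le1/2$, then $U_{bb}$ is a positive integer and $\mathcal E_b\ge(U_{bb}-k_b)^2/U_{bb}\ge1/4$. If $k_b>1/2$ and $U_{bb}\notin[k_b/2,2k_b]$, then $\mathcal E_b\ge1/4$ by Lemma~\ref{lem:pool}.

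It remains to treat $k_b>1/2$ and $U_{bb}\in[k_b/2,2k_b]$. Let $s_a$ be the number of selected copies of $(e_b+e_a)/\sqrt2$. The selected copies of $w_b/\|w_b\|_2$ contribute $\theta w_bw_b^\top$ to $U$ for some $\theta\ge0$. With $\zeta=\theta/(8t_b)$,
\[
U_{bb}=\theta+\frac12\sum_{a\in\Gamma_b}s_a,\qquad U_{ba}=\frac{s_a}2-\zeta\quad(a\in\Gamma_b).
\]
Since $\theta\le2k_b$, we have $\zeta\le1/3$. Considering $s_a=0$ and $s_a\ge1$ separately gives
\[
|U_{ba}|\ge\max\{s_a/6,\ \zeta/2\}.
\]
Since $U_{bb}\ge k_b/2$, either $\sum_as_a\ge k_b/2\ge h_b/4$, or $\theta\ge k_b/4$ and so $\zeta\ge1/32$. In both cases $\sum_{a\in\Gamma_b}|U_{ba}|\ge h_b/64$. By the Cauchy--Schwarz inequality, $\sum_{a\in\Gamma_b}U_{ba}^2\ge2^{-12}h_b$, and so $\mathcal E_b\ge2^{-13}h_b/k_b$. As $h_b\ge\min\{k_b,p/2\}$, this proves \eqref{eq:claim}.

The indices in $L$ give the largest terms of $d_*$, and $|L|\ge p/3$. Hence \eqref{eq:rows} yields $F(S)\ge k+2^{-14}d_*/3\ge(1+2^{-16}d_*/k)f^*$. \qed

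\subsection{Proof of Theorem~\ref{thm:hard}}

We use Petrank's theorem on bounded three-dimensional matching \cite{pet}. There is a constant $\eta\in(0,1)$ with the following property. Given a family $\mathcal K$ of triples in a set $V$ of size $v$, with each element in at most three triples, it is NP-hard to distinguish between:
\begin{itemize}
\item[] \textsc{Yes}: some subfamily partitions $V$;
\item[] \textsc{No}: every subfamily of disjoint triples covers at most $(1-\eta)v$ elements.
\end{itemize}
Here $3$ divides $v$. By taking four disjoint copies we may assume that $12$ divides $v$.

\paragraph{The pool.}
Index the coordinates by the disjoint union of $V$, $\mathcal K$ and a new set $L$ of size $4v$. Since $|\mathcal K|\le v$, we have $5v\le p\le6v$. Let $k=3p^\alpha$, and let $\mathcal U$ consist of the unit vectors
\[
e_j\quad(j\in[p]),\qquad
\tfrac12(\one_K+e_b)\quad(K\in\mathcal K,\ b\in L),\qquad
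\tfrac12(\one_K\pm e_K)\quad(K\in\mathcal K).
\]
Here $\one_K$ is supported on $V$, and $e_K$ is the coordinate vector indexed by $K$. Define a symmetric matrix $N$ with all diagonal entries equal to $k/p$ and with
\[
N_{ba}=\tfrac14\quad(b\in L,\ a\in V),\qquad
N_{aa'}=v\cdot|\{K\in\mathcal K:a,a'\in K\}|\quad(a\ne a'\text{ in }V).
\]
All remaining entries are zero. The off-diagonal entries in any row sum to at most $7v\le k/(2p)$. Thus the eigenvalues of $N$ lie in $[k/(2p),\,3k/(2p)]$.

Form the pool of Lemma~\ref{lem:pool}. It is rational and computable in polynomial time. Its rows have norm at most $2p/k$, so $\tr\Sigma_*\le4p^2/k$. Selecting $k/p$ copies of each $e_j$ shows that $f^*\le(p/k)\tr N^2\le9k/4$. Hence $\chi\le9$.

\paragraph{The \textsc{Yes} case.}
Let $\mathcal M\subseteq\mathcal K$ partition $V$. For $K\in\mathcal M$, select $\frac12(\one_K+e_b)$ once for every $b\in L$. For $K\notin\mathcal M$, select $2v$ copies of each of $\frac12(\one_K\pm e_K)$. The resulting matrix $U$ agrees with $N$ off the diagonal. Its diagonal entries are $v/12$ on $L$ and lie in $\{0,v,2v,3v\}$ elsewhere. These are integers not exceeding the integer $k/p$, so adding coordinate vectors makes $U=N$. The selection then has $\tr N=k$ rows, and $F(S)=k$ by \eqref{eq:identity}.

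\paragraph{The \textsc{No} case.}
Given any multiset of triples, call an element bad if it is not covered exactly once. Discarding all triples that contain a bad element leaves a disjoint family. An element not covered by this family is bad or shares a triple with a bad element. Each element shares a triple with at most six others, so at least $\eta v/7$ elements are bad.

Fix a selection of $k$ rows with $U$ nonsingular, and fix $b\in L$. Apply the last observation to the multiset of triples $K$ for which $\frac12(\one_K+e_b)$ is selected. This multiset covers $a\in V$ exactly $4U_{ba}$ times, so
\[
\sum_{a\in V}(U_{ba}-N_{ba})^2\ge\frac{\eta v}{112}.
\]
If $U_{bb}\le2k/p$, it follows that $\mathcal E_b\ge\eta vp/(224k)$. Otherwise Lemma~\ref{lem:pool} gives the larger bound $\mathcal E_b\ge k/(2p)$. Summing over $L$ and using $v\ge p/6$,
\[
F(S)\ge k+\frac{\eta v^2p}{56k}\ge k\Big(1+\frac{\eta}{2016}\cdot\frac{p^3}{k^2}\Big).
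\]
Any positive $c<\eta/2016$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:support}}

Take the pool of Theorem~\ref{thm:gap} with $k=p^2$ and all shares equal to $p$, so that $d_*=p$. All its minimizers have the same matrix $\Sigma_*$. The function $f$ is jointly continuous in $(X,\pi)$ as a map into $(0,\infty]$, and the feasible set is compact. Hence $f^*$ and $\min_{|S|=k}F(S)$ are continuous at this pool, and limits of minimizers for nearby pools are minimizers for it. On a sufficiently small neighborhood we therefore have
\[
\min_{|S|=k}F(S)\ge(1+2^{-17}p/k)f^*,\qquad k_1\ge p/2.
\]
The bound in terms of $\tau_*$ in Theorem~\ref{thm:main} uses neither thinning nor \eqref{eq:sparse}, so it applies to every minimizer. It forces $\tau_*=\Omega(p)$. On the other hand, \eqref{eq:short} with $b=0$ gives $\ell_i(\pi^*)\le1/k_1\le2/p$ for $i\in\Fr(\pi^*)$. By \eqref{eq:tausupport}, $\|\pi^*\|_0-k\ge p\tau_*/2=\Omega(p^2)$. \qed

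\end{document}
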